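# A Short Proof of the Lower Bound on the Differential Entropy of the Conditional Expectation under Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a real random variable $X$ with a density and finite variance be observed as $Y=X+W$, where $W$ is independent, non-degenerate Gaussian noise. Atalik, Köse and Gastpar showed that $h(\mathsf E[X|Y])\ge 2h(X)-h(Y)$, with equality exactly when $X$ is Gaussian. This paper derives their theorem from a weighted mean-square error bound and the inequality $\log t\le t-1$. The proof does not compute the entropy or the density of the conditional mean, and it does not invert the estimator. Conditional entropy and mutual information do not appear. The same argument gives the equality case, and a version of the theorem that needs no moment assumption.

## I. Introduction and Motivation

The conditional mean is the best estimator under squared error, and its differential entropy enters the basic bounds for compressing a source seen through noise [2]. Its distribution is seldom explicit, so one wants bounds on this entropy in terms of the signal and the observation alone.

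We work with the scalar model
$$Y=X+W,\tag{1}$$
where $X$ has a probability density function (PDF) and $W\sim\mathcal N(0,\sigma_W^2)$, $\sigma_W>0$, is independent of $X$. Write $V=\mathsf E[X|Y]$. The main theorem of Atalik, Köse and Gastpar [1, Thm. 1] states that if $X$ has finite variance, then
$$h(V)\ge 2h(X)-h(Y),\tag{2}$$
and that equality characterizes Gaussian inputs.

Their proof first finds an exact formula for $h(V)$ and then bounds it by way of $h(X|Y)$. Both stages can be skipped. It is enough to know one second moment: the estimation error, weighted by the ratio of the PDFs of $V$ and $Y$, has no more power than the noise. That is,
$$\mathsf E\left[(X-V)^2\,\frac{p_V(V)}{p_Y(Y)}\right]\le\sigma_W^2.\tag{3}$$
No formula for $p_V$ is needed, because (3) holds with any PDF in its place.

### A. Contributions

- We give a short, self-contained proof of (2) and of its equality condition for every input with a PDF and finite variance. This includes inputs with $h(X)=-\infty$.
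- We show that when the three entropies are combined into a single expectation, the result holds for every input with a PDF.

The vector and exponential family extensions in [1] are not treated here.

### B. Related Work

*The lower bound* (2) is due to [1]. It is applied there and in [3] to the remote source coding and CEO bounds of [2]. We know of no proof other than that of [1], with which we compare ours in Section III-B.

*The Hatsell–Nolte identity* [4] expresses the slope of the conditional mean through the conditional variance. It is used both in [1] and here, where it is Equation (9). Short derivations are known [5], [6]. Ours is the classical one of differentiating the statement that a score has mean zero. Dytso, Poor and Shamai [5] also determine the inverse of the estimator and the PDF of $V$, neither of which we need.

*Comparison with a Gaussian density* through $\log t\le t-1$ is the textbook route to entropy bounds [7, Sec. 8.6]. The use of a freely chosen backward channel in such a comparison is familiar from the variational bound of Barber and Agakov [8]. What we add is the choice of its variance as the density ratio $p_Y(Y)/p_V(V)$ (for unit noise), and the observation that (3) is then all that must be checked.

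### C. Outline

- Section II proves the weighted error bound and the theorem.
- Section III removes the moment assumption and compares the two proofs.
- The Appendix shows that (2) is strict when $h(X)=-\infty$.

### D. Notation

Logarithms are natural, and $\phi$ is the standard Gaussian PDF. For a random variable $U$, we write $\mu_U$ for the mean, $\sigma_U^2$ for the variance, $p_U$ for a finite Borel version of the PDF, and $h(U)=-\mathsf E[\log p_U(U)]$. As usual, finite variance ensures that $h(U)$ exists in $[-\infty,\infty)$. If $p_U$ is also bounded, then $h(U)$ is finite.

Dividing $X$ and $W$ by $\sigma_W$ lowers both sides of (2) by $\log\sigma_W$. **We therefore take $\sigma_W=1$ from now on.** The joint PDF of $(X,Y)$ is then $p(x,y)=p_X(x)\phi(y-x)$, and $V=m(Y)$, where
$$p_Y(y)=\int p(x,y)\,dx,\qquad m(y)=\frac1{p_Y(y)}\int x\,p(x,y)\,dx.\tag{4}$$
Note that $0<p_Y\le\phi(0)$. Both integrals converge for every PDF $p_X$, so $V=m(Y)$ is defined even if $X$ has no mean.

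### E. The Case of Gaussian Inputs

Suppose that $X$ is Gaussian, and let $\rho=\sigma_X^2/\sigma_Y^2$. Then $V=\mu_X+\rho\,(Y-\mu_X)$. Thus $X$, $Y$ and $V$ are all Gaussian with $\sigma_V\sigma_Y=\sigma_X^2$, which gives
$$h(V)+h(Y)=2h(X).\tag{5}$$
This case also suggests the weight in (3): the mean-square error is $\rho$, while $p_V(V)/p_Y(Y)=1/\rho$.

## II. Main Results

We begin with a bound on the estimation error under an arbitrary weight.

**Lemma 1** (Weighted Mean-Square Error): *In the model (1) with $\sigma_W=1$, every Borel function $u\ge0$ satisfies*
$$\mathsf E\left[(X-V)^2\,\frac{u(V)}{p_Y(Y)}\right]\le\int u(v)\,dv.\tag{6}$$
*In particular, $V$ has a PDF.*

*Proof.* The functions $\phi(y-x)$ and $x\phi(y-x)$ and their $y$-derivatives are continuous, and they are bounded for $x\in\mathbb R$ and $y$ in a bounded interval. By dominated convergence, the integrals in (4) are continuously differentiable and can be differentiated under the integral sign.

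By the definition of $m$,
$$\int\big(x-m(y)\big)\,p(x,y)\,dx=0.\tag{7}$$
Since $\partial_y p=(x-y)p$, differentiating (7) gives
$$m'(y)\,p_Y(y)=\int\big(x-m(y)\big)(x-y)\,p(x,y)\,dx\tag{8}$$
$$\phantom{m'(y)\,p_Y(y)}=\int\big(x-m(y)\big)^2\,p(x,y)\,dx,\tag{9}$$
where (9) follows by adding $y-m(y)$ times (7). Hence $m'\ge0$. Multiply (9) by $u(m(y))/p_Y(y)$ and integrate over $y$. The left side of (6) then equals
$$\int u(m(y))\,m'(y)\,dy=\int_{m(-\infty)}^{m(+\infty)}u(v)\,dv,\tag{10}$$
which proves (6).

Now let $u$ be the indicator of a Borel set $B$ of Lebesgue measure zero. The pair $(X,Y)$ has a joint PDF, so $X\ne m(Y)$ almost surely, and (6) forces $\mathsf P(V\in B)=0$. Thus $V$ has a PDF. ∎

The choice $u=p_V$ gives (3), and one pointwise inequality turns it into the theorem.

**Theorem 1** ([1, Thm. 1]): *In the model (1), suppose that $X$ has a PDF and finite variance. Then*
$$h(\mathsf E[X|Y])\ge2h(X)-h(Y),\tag{11}$$
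*and the two sides are equal exactly when $X$ is Gaussian.*

*Proof.* The entropy $h(Y)$ is finite. If $h(X)=-\infty$, then (11) is trivial, and it is strict by the Appendix. So let $h(X)$ be finite, and define
$$a(y)=\sqrt{\frac{p_V(m(y))}{p_Y(y)}},\qquad Z=a(Y)\,(X-V).\tag{12}$$
Lemma 1 with $u=p_V$ says that $\mathsf E[Z^2]\le1=\mathsf E[W^2]$.

We compare $p$ with
$$r(x,y)=p_Y(y)\,a(y)\,\phi\big(a(y)(x-m(y))\big).\tag{13}$$
Integrating over $x$ first shows that $\iint r\le1$. Therefore the almost surely positive ratio
$$R=\frac{r(X,Y)}{p(X,Y)}=\frac{\sqrt{p_Y(Y)\,p_V(V)}}{p_X(X)}\;e^{(W^2-Z^2)/2}\tag{14}$$
satisfies $\mathsf E[R]\le1$. The inequality $\log R\le R-1$ reads
$$\log\frac{p_Y(Y)\,p_V(V)}{p_X(X)^2}\;\le\;2(R-1)+Z^2-W^2.\tag{15}$$
The left side has mean $2h(X)-h(Y)-h(V)$. The right side is integrable with mean at most zero. This proves (11).

Suppose that equality holds in (11), so that the left side of (15) has mean zero. Then (15) is almost surely an equality, and hence $R=1$ almost surely. Thus $r=p$ almost everywhere on $\{p>0\}$. This accounts for all the mass of $r$, so $r=p$ almost everywhere on $\mathbb R^2$. By Fubini's theorem, we can fix one $y$ such that, for almost every $x$,
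$$p_X(x)=\frac{r(x,y)}{\phi(y-x)}=Ce^{\alpha x^2+\beta x}$$
with constants $C,\alpha,\beta$. A PDF of this form is Gaussian. The converse is (5). ∎

**Remark 1.** Since $V$ lies in the range of $m$, (10) in fact gives $\mathsf E[Z^2]=1$. Since $a(Y)>0$ almost surely, $r$ is a PDF. Taking the mean of the logarithm in (14) therefore identifies the gap in Theorem 1 as a relative entropy:
$$h(V)+h(Y)-2h(X)=2D(p\,\|\,r).$$

## III. Further Properties of the Proof

### A. Inputs without Moments

Finite variance served only to split the mean of (15) into three entropies. If we do not split it, that assumption is unnecessary.

**Corollary 1** (Arbitrary Input Densities): *In the model (1), let $X$ have any PDF, and let $V=m(Y)$. Then*
$$\mathsf E\left[\log\frac{p_Y(Y)\,p_V(V)}{p_X(X)^2}\right]\tag{16}$$
*exists in $[-\infty,0]$, and it is zero exactly when $X$ is Gaussian.*

*Proof.* Lemma 1 and (12)–(15) use neither the moments nor the entropy of $X$. By (15), the random variable in (16) is bounded above by an integrable one with mean at most zero. If (16) is zero, the last paragraph of the proof of Theorem 1 shows that $X$ is Gaussian. The converse is again (5). ∎

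### B. Comparison with the Earlier Proof

The proof in [1] has five steps. The table shows what takes their place here.

| Step in [1] | Here |
|---|---|
| 1. Tweedie's formula, then the Hatsell–Nolte identity from $p_Y''$ | One differentiation of (7) |
| 2. The estimator $m$ has a smooth inverse (quoted from Dytso, Poor and Shamai) | Not needed |
| 3. The entropy transformation rule, giving the key lemma $h(V)=h(Y)+\mathsf E[\log\mathsf{Var}(X\mid Y)]$ | The substitution (10); no formula for $h(V)$ or $p_V$ |
| 4. The maximum entropy theorem, applied to every posterior | The inequality $\log R\le R-1$ |
| 5. Two expansions of $I(X;Y)$, to eliminate $h(X\mid Y)$ | Not needed |

Step 1 can already be shortened using [5] or [6], so the simplification we claim lies in Steps 2–5. Those steps introduce and then cancel $h(X|Y)$ and $\mathsf E[\log\mathsf{Var}(X|Y)]$, two quantities that do not occur in the theorem. Here neither is introduced, so their existence and finiteness need no discussion.

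The two proofs have a common root. With the formula for $p_V$ in hand, one sees that $a(y)^{-2}$ is the conditional variance for almost every $y$. So (13) contains the same Gaussians that underlie Step 4. The present proof is shorter because it never has to make this identification.

For the equality case, Step 4 shows that almost every posterior is Gaussian. The passage from there to a Gaussian input is left implicit in [1], as is strictness when $h(X)=-\infty$. Both are included in our proof.

## Appendix: Finiteness of $h(\mathsf E[X|Y])$

Let $X$ have a PDF and finite variance. We show that $h(V)>-\infty$, so that (11) cannot read $-\infty=-\infty$. Put
$$c=\min_{t\in\mathbb R}\int(x-t)^2e^{-x^2}p_X(x)\,dx.$$
The integral is a quadratic polynomial in $t$ that is positive for every $t$, so $c>0$. Since $(y-x)^2/2\le x^2+y^2$ and $p_Y\le\phi(0)<1$, we have
$$\phi(y-x)\ge p_Y(y)^2\,e^{-x^2-y^2}.$$
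Inserting this into Lemma 1 with $u=p_V$ gives
$$1\ge\iint\big(x-m(y)\big)^2\,\frac{p_V(m(y))}{p_Y(y)}\,p_X(x)\,\phi(y-x)\,dx\,dy\ge c\,\mathsf E\big[p_V(V)\,e^{-Y^2}\big].$$
Finally, $\log t\le t$ gives $\log p_V(V)\le Y^2+p_V(V)e^{-Y^2}$. Hence $h(V)\ge-\mathsf E[Y^2]-1/c>-\infty$. ∎
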